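\documentclass[review]{elsarticle}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{A Tale of Two Bounds:\\ A Short Proof of the Impossibility Result for Security Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A user who leaves an incentive mechanism for security continues to be protected by the users who remain. Naghizadeh and Liu showed that, as a consequence, no tax-based mechanism is socially optimal, weakly budget balanced, and voluntarily joined in every security game. Their proof solves for the social optimum and the exit equilibria of particular games. In this paper, we give a proof of a few lines that solves for neither. In a total effort game with exponential risk and three or more users, the cost to a user who opts out stays bounded as the assets at stake grow, while the total cost of the system does not. The argument covers every selection of exit equilibria, and makes the deficit arbitrarily large, even if social optimality is not required. We then apply it to obtain a counter-example on every graph in which some user has at least two neighbors.
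\end{abstract}

\end{frontmatter}

\section{Introduction} \label{sec:intro}

An entity that secures its own systems also lowers the risk of those connected to it. Since it is not paid for this service, it tends to invest less than is socially desirable. The resulting interaction is studied as a \emph{security game} \cite{varian04}, and a natural remedy is a mechanism that taxes the beneficiaries and rewards the investors.

One would like such a mechanism to induce \emph{socially optimal (SO)} investments, to need no outside funds, which is \emph{weak budget balance (WBB)}, and to give no user a reason to leave, which is \emph{voluntary participation (VP)}. The last requirement is demanding because security is non-excludable: a departing user stops paying, but does not stop benefiting. Naghizadeh and Liu \cite{tale} proved that no tax-based mechanism meets the three requirements in all security games.

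Their proof uses either of two counter-examples, a star network and a smoothed weakest link game. In each, one solves the optimality conditions of the whole system, solves those of the game that follows each user's exit, substitutes the solutions in the participation constraints, and determines the sign of the sum. We keep the step of summing the constraints, and replace the rest by two one-line bounds. We choose a game with a parameter $L$, measuring the assets at stake, in which the costs of opting out add up to at most $3/2$, while every investment profile costs the system at least $L+1$. The designer has to pay the difference.

Our contribution is thus twofold. First, we prove the impossibility result for every number of users $N\geq 3$ without computing an optimum or an equilibrium. The proof also shows that the deficit can be arbitrarily large, and that neither the choice of exit equilibria nor giving up optimality avoids it. Second, we show that the same two bounds yield a counter-example on every graph with a vertex of degree at least two, including the stars with $N\geq 3$ considered in \cite{tale}.

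Section \ref{sec:model} recalls the model, and Section \ref{sec:imp} contains the proofs; the impossibility result itself needs only Section \ref{sec:total}. Earlier work is discussed in Section \ref{sec:related}, and Section \ref{sec:conclusion} concludes.

\section{Security games: Model and Requirements} \label{sec:model}

\subsection{Model}

We use the model of \cite{tale}. Each of $N$ users selects an investment $x_i\geq 0$. At the profile $\mathbf{x}=(x_1,\ldots,x_N)$, user $i$ bears the cost
\[ g_i(\mathbf{x}) = f_i(\mathbf{x}) + h_i(x_i)~. \]
The \emph{risk} $f_i\geq 0$ is continuous, and is non-increasing and strictly convex in each argument. The \emph{investment cost} $h_i\geq 0$ is continuous, increasing, and convex.

A tax-based mechanism leads to an \emph{outcome} $(\mathbf{x},\mathbf{t})$, in which user $i$ pays a tax $t_i\in\mathbb{R}$ and has total cost $g_i(\mathbf{x})+t_i$. Our statements concern all outcomes, so the messages and rules by which a mechanism reaches its outcome play no role.

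\subsection{Exit equilibria and the three requirements}

If user $i$ alone opts out, we call it the \emph{outlier}, and call the other users the \emph{participants}. An \emph{exit equilibrium} for $i$ is a profile $\hat{\mathbf{x}}^i$ at which the two sides best respond to each other: the outlier's investment minimizes $g_i$ given those of the participants, and the participants' investments jointly minimize $\sum_{j\neq i} g_j$ given that of the outlier. A user may have several exit equilibria. Once one has been selected for each user, an outcome $(\mathbf{x},\mathbf{t})$ satisfies:
\begin{itemize}
\item[-] SO, if $\mathbf{x}$ minimizes $\sum_i g_i$;
\item[-] WBB, if $\sum_i t_i\geq 0$;
\item[-] VP, if $g_i(\mathbf{x})+t_i\leq g_i(\hat{\mathbf{x}}^i)$ for all $i$.
\end{itemize}

\section{A short proof of the impossibility result} \label{sec:imp}

We first prove the result using a total effort game. We then carry the argument over to a prescribed network, and end with some comments on the assumptions.

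\subsection{Counter-example I: total effort with large assets} \label{sec:total}

Let every user have assets of value $e^L$, protected by the total investment $s=\sum_j x_j$:
\begin{align}
g_i(\mathbf{x}) = e^{L-s} + x_i~.
\label{eq:game}
\end{align}
These costs satisfy the assumptions of Section \ref{sec:model}. In this game, VP by itself forces a deficit. Formally,

\begin{theorem} \label{th:main}
Let $N\geq 3$ and $L\geq 1$. In the game \eqref{eq:game}, every user has an exit equilibrium, and for every selection of these equilibria, any outcome satisfying VP has
\[ \sum_i t_i \leq \tfrac12 - L < 0~. \]
In particular, no tax-based mechanism satisfies SO, VP, and WBB in all security games with $N$ users.
\end{theorem}

\begin{proof}
Suppose the participants best respond to the outlier $i$, and let $r=e^{L-s}$ be the resulting risk. Raising a participant's investment changes their joint cost at the rate $1-(N-1)r$, which cannot be negative. Hence $r\leq\frac{1}{N-1}<1$. The derivative of the outlier's cost in its own investment is then $1-r>0$, so the outlier is best responding if and only if $x_i=0$ (the ``if'' by convexity).

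Exit equilibria therefore exist: set $x_i=0$ and let the participants minimize their cost, which is continuous and tends to infinity with their investments. Moreover, at every exit equilibrium,
\begin{align}
g_i(\hat{\mathbf{x}}^i) = r \leq \frac{1}{N-1}~.
\label{eq:out}
\end{align}
On the other hand, since $e^u\geq 1+u$, every profile $\mathbf{x}$ has
\begin{align}
\sum_i g_i(\mathbf{x}) \geq e^{L-s}+s \geq L+1~.
\label{eq:in}
\end{align}
Summing the VP constraints gives $\sum_i t_i \leq \frac{N}{N-1}-(L+1)\leq \frac12-L$.
\end{proof}

\subsubsection{Intuitive explanation}

Two or more participants value protection more than a single outlier does. They buy so much of it that the outlier wants no more, and the outlier is left with a small risk and no expense. Each user can secure this position by leaving, yet someone has to pay for the protection. Indeed, by \eqref{eq:out}, the users together accept a total cost of at most $3/2$, and all of the remainder falls on the designer.

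This also explains why rough bounds suffice. In the equilibria computed for the counter-examples of \cite{tale}, some outliers keep investing: the root in the star, and every user in the weakest link game. Larger assets then raise the costs of leaving along with the cost of the system, and the deficit is a difference of comparable quantities, both of which have to be evaluated. In \eqref{eq:game}, only one of the two grows.

\subsection{Counter-example II: a prescribed network} \label{sec:graph}

The first example in \cite{tale} shows in addition that the impossibility persists on a star. Our argument recovers this as well. By a security game \emph{on} an undirected graph, we mean one in which the arguments of $f_k$ are exactly the investments of user $k$ and its neighbors. As in the star of \cite{tale}, the assumptions on $f_k$ apply to these arguments.

Suppose some user has two neighbors, and number the users so that $1$ is adjacent to $2$ and $3$. Let $s_k$ be the total investment of user $k$ and its neighbors. We give users $2$ and $3$ large assets, and make user $1$ the cheapest investor:
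\begin{align}
f_k(\mathbf{x}) = \begin{cases} e^{L-s_k}, & k\in\{2,3\},\\ \frac1N e^{-s_k}, & \text{otherwise},\end{cases}
\qquad
h_k(x_k) = \begin{cases} x_k, & k=1,\\ 2x_k, & \text{otherwise}.\end{cases}
\label{eq:graph}
\end{align}

\begin{theorem} \label{th:graph}
Consider any graph on $N$ users with a vertex of degree at least two, and let $L>2$. In the game \eqref{eq:graph}, every user has an exit equilibrium, and for every selection of these equilibria, any outcome satisfying VP has $\sum_i t_i\leq 2-L<0$.
\end{theorem}

\begin{proof}
Suppose first that user $3$ is the outlier, and that the participants best respond. The derivative of their joint cost in $x_1$ is at most $1-f_2$ and cannot be negative, so $f_2\leq 1$. Their risks thus sum to at most $1+\frac{N-2}{N}<2$. For $k\notin\{1,3\}$, the derivative of their joint cost in $x_k$ is at least $2$ minus this sum, so $x_k=0$. Consequently $s_3=x_1+x_3\geq s_2$, and $f_3\leq f_2\leq 1$. Exchanging the roles of $2$ and $3$, the risk of outlier $2$ is also at most $1$. Any other outlier has risk at most $1/N$.

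In all cases the outlier's risk is below its unit investment cost, so its cost has a positive derivative in its own investment. As in Theorem \ref{th:main}, exit equilibria exist, and the outlier invests nothing in any of them. Hence $\sum_i g_i(\hat{\mathbf{x}}^i)\leq 2+\frac{N-2}{N}<3$. The bound \eqref{eq:in} still holds, as $f_2\geq e^{L-s}$ and $\sum_k h_k(x_k)\geq s$. Summing the VP constraints gives $\sum_i t_i\leq 3-(L+1)$.
\end{proof}

\subsection{A note on the assumptions}

\paragraph{Joint strict convexity}
Like the weighted total effort risks in \cite{tale}, the risk in \eqref{eq:game} is strictly convex in each investment separately. The impossibility also holds if joint strict convexity is required. Add $N^{-2}\sum_j e^{-x_j}$ to every risk in \eqref{eq:game}, and keep the notation $r=e^{L-s}$. The participants' derivatives only decrease, so again $r\leq\frac{1}{N-1}$. The outlier's derivative is at least $1-\frac12-\frac19>0$, so exit equilibria exist and the outlier invests nothing in them. The right side of \eqref{eq:out} grows by at most $1/N$, and \eqref{eq:in} remains true. Thus VP implies $\sum_i t_i\leq\frac32-L$, which is negative for $L>\frac32$.

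\paragraph{Two users}
For $N=2$, exit equilibria are just Nash equilibria. If the same one, $\hat{\mathbf{x}}$, is selected for both users, then a social optimum $\mathbf{x}^*$ with taxes $t_i=g_i(\hat{\mathbf{x}})-g_i(\mathbf{x}^*)$ satisfies SO, VP, and WBB. A statement covering every selection therefore needs $N\geq 3$. For a particular selection, two users are enough. In \eqref{eq:game} with $N=2$, it is an equilibrium for the outlier to invest $0$ and the other user $L$. Each outlier's cost is then $1$, so VP and \eqref{eq:in} give $\sum_i t_i\leq 1-L$, a deficit when $L>1$.

\section{Related Work} \label{sec:related}

The work closest to ours is that of Naghizadeh and Liu \cite{tale}, to which the model, the exit equilibrium, the impossibility statement, and the step of summing the VP constraints are due. The result also appears in their journal article \cite{opting}; our comparison of proofs refers to \cite{tale}. Up to scaling, \eqref{eq:game} is the member $a=1$, $c=e^{-L}$ of the self-dependence family in \cite[Section 4.2]{tale}. That section treats $a<1$ and $a>1$, computes the exit equilibria, including ones in which the outlier free-rides, and uses them to test the Pivotal and Externality mechanisms. We do not rederive those tests, nor the explicit threshold on $N$ obtained in \cite{tale} for weakest link games, as the impossibility result depends on neither.

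The ingredients of our example are also known. The total effort model, and the observation that the party with the highest benefit-to-cost ratio supplies all of the effort, are found in Varian \cite{varian04}. The neighborhood sums in \eqref{eq:graph} follow Bramoull\'e and Kranton \cite{bramoulle07}. In \cite[Section V]{closing}, Naghizadeh and Liu use exponential total effort risks to examine participation in one specific mechanism. They note that the outlier free-rides when the others invest enough, but analyze the opposite case. What we add is that, in the free-riding case, one marginal inequality bounds the cost of leaving uniformly in the size of the assets, and that this bound makes the explicit solutions unnecessary.

Finally, the conflict between non-excludability and participation predates its study in security. Saijo and Yamato \cite{saijo99, saijo10} establish negative results on voluntary participation in public good economies, and Dixit and Olson \cite{dixit00} study its consequences for Coasean bargaining. Comparing a coalition's total payoff with the sum of its members' payoffs from leaving is known as testing potential internal stability \cite{carraro06}. Our proofs use no result from these works.

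\section{Conclusion} \label{sec:conclusion}

We have derived the incompatibility of social optimality, voluntary participation, and weak budget balance in security games from two bounds: in a suitable game, leaving costs a bounded amount, while securing the system costs arbitrarily much. The argument applies for every $N\geq 3$, for every selection of exit equilibria, and, with suitably chosen costs, on every graph with a vertex of degree at least two. In these games the last two requirements already conflict, so settling for suboptimal investments does not remove the need for outside funds.

\end{document}
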